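\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}

\title{A short proof of the semiparametric efficiency bound\\ in proximal causal inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When confounders are observed only through proxies, the average treatment effect can still be identified by solving an integral equation for a confounding bridge function. The main theorem of \cite{cui2024} gives the efficient influence function of the resulting functional and shows that it is doubly robust. In this paper, we give a short and self-contained proof of that theorem. It rests on two observations: (i) double robustness, applied once at the true law and once at a neighboring law, gives an exact formula for the increment of the functional, from which the influence function can be read off; (ii) the conditional expectation operator is invertible under the hypotheses of the theorem, so every small bounded tilt of the true law stays in the model, and there is no other influence function. The proof needs no derivative of a bridge function, no factorization of the score, and no result on tangent spaces of conditional moment models. The same argument covers the average treatment effect on the treated.
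\end{abstract}

\noindent{\bf keywords:} Confounding bridge function, Double robustness, Efficient influence function, Proximal causal inference, Tangent space

\section{Introduction}

The covariates recorded in an observational study are often noisy reflections of the factors that drive both treatment and outcome, and adjusting for them then leaves some confounding in place. Proximal causal inference \citep{miao2018,tchetgen2020} addresses this problem with two sets of proxies, one on the treatment side and one on the outcome side. The average treatment effect (ATE) is expressed through a bridge function that solves an integral equation in the observed data.

The semiparametric theory of this framework is due to \cite{cui2024}. Their main result, Theorem~3.1, gives conditions under which the bridge functions are unique, finds the efficient influence function of the ATE, and shows that it is doubly robust. The result underlies machine learning estimators of the ATE \citep{ghassami2022}, and its derivation has been adapted to long-term effects \citep{hung2026} and dose-response curves \citep{ham2026}. A second derivation was given by \cite{chenxie2025}, using the general theory of conditional moment models \citep{ai2012,chensantos2018}. The first route differentiates the integral equation and relies on a description of the tangent space. The second specializes a general efficiency formula.

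In this paper, we prove the theorem directly. We establish double robustness first and obtain the pathwise derivative from it by one subtraction. Efficiency then follows because an invertible operator remains invertible under a small perturbation. Beyond elementary integration theory, we use only the bounded inverse theorem and the geometric series.

The article proceeds as follows. Section~\ref{sec:setup} recalls the model and fixes definitions. Section~\ref{sec:semi} states the theorem and explains the argument. Section~\ref{sec:connection} relates the argument to earlier work, and Section~\ref{sec:discussion} discusses its scope. The entire proof is in Appendix~\ref{app:main}. The other two appendices contain supplementary results on which it does not depend.

\section{The proximal model}\label{sec:setup}

\subsection{Background}

We observe an outcome $Y$, a binary treatment $A$, covariates $X$, a treatment proxy $Z$, and an outcome proxy $W$. Let $P$ be their true law, $\E$ the expectation under $P$, and $\|\cdot\|$ the norm of $L_2(P)$. We write $L_2^0(P)$ for the mean-zero functions in $L_2(P)$, and $L_2(W,A,X)$ and $L_2(Z,A,X)$ for the square-integrable functions of the indicated variables. Throughout, $Y$ is square-integrable and $f(a|W,X)=\Pr(A=a|W,X)$ is almost surely positive for $a=0,1$.

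An outcome bridge function is a solution $h\in L_2(W,A,X)$ of
\begin{align}\label{eq:h}
\E[Y-h(W,A,X)|Z,A,X]=0,
\end{align}
and a treatment bridge function is a solution $q\in L_2(Z,A,X)$ of
\begin{align}\label{eq:q}
\E[q(Z,A,X)|W,A,X]=\frac{1}{f(A|W,X)}.
\end{align}
The model $\cM_{sp}$ consists of the laws under which Equation~\eqref{eq:h} has a solution. The parameter of interest is
\begin{align*}
\psi=\E[h(W,1,X)-h(W,0,X)].
\end{align*}
It is considered at laws where this expectation exists and is the same for all solutions $h$. Under the identifying conditions of \cite{miao2018}, $\psi$ is the ATE. That interpretation plays no role in the proofs.

For functions $h^*(W,A,X)$ and $q^*(Z,A,X)$, define
\begin{align*}
\Phi(h^*,q^*)=(-1)^{1-A}q^*(Z,A,X)[Y-h^*(W,A,X)]+h^*(W,1,X)-h^*(W,0,X).
\end{align*}

\subsection{Submodels and influence functions}\label{sec:regular}

We use the standard terminology of \citet[Section~25.3]{vaart1998}. A submodel with score $S\in L_2^0(P)$ is a path of laws $dP_t=p_t\,dP$ in $\cM_{sp}$, with $p_0=1$, such that $(\sqrt{p_t}-1)/t\to S/2$ in $L_2(P)$ as $t\to0$. In particular,
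\begin{align*}
S_t\equiv (p_t-1)/t\to S\quad\text{in probability}.
\end{align*}
We write $\E_t$, $h_t$, and $\psi_t$ for the expectation, an outcome bridge function, and the parameter under $P_t$. An influence function is a $G\in L_2^0(P)$ such that $\partial\psi_t/\partial t|_{t=0}=\E[GS]$ along every regular submodel. The tangent space is the closed linear span of the scores of these submodels. The efficient influence function is the influence function that lies in the tangent space, and its variance is the efficiency bound.

The word ``regular'' must include some integrability, since even an ordinary mean fails to be differentiable along every path that has a score. \cite{cui2024} leave this implicit: their calculation takes $h_t$ to be differentiable in $t$ and exchanges derivatives with integrals. We need only continuity of $h_t$ and one such exchange. To be explicit, when $P$ has bridge functions $h$ and $q$, we call a submodel \emph{regular} if $\|h_t-h\|\to0$ and the variables $S_t\Phi(h_t,q)$ are uniformly integrable for small $t\ne0$. Both properties will be verified for the submodels we construct. Theorem~\ref{thm:moments} shows that one may use bounded second moments instead.

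\section{Semiparametric theory}\label{sec:semi}

It is helpful to begin with categorical variables. Suppose that $X$ is finitely valued and that $W$ and $Z$ have $d$ categories each. For fixed $(a,x)$, Equation~\eqref{eq:h} is a system of $d$ linear equations in $d$ unknowns, with coefficients $\Pr(w|z,a,x)$. If its determinant is nonzero under $P$, it is nonzero under every nearby law. All nearby laws therefore have a bridge function, and the model imposes no restriction near $P$. In such a model a parameter has at most one influence function, so any influence function is efficient.

This reasoning extends to general variables under the assumptions of \cite{cui2024}. The first assumption below combines their Assumptions~9 and 11, and the second is their Assumption~12.

\begin{assumption}\emph{(Completeness)}\label{asm:complete}
For all $a,x$, the following hold under the conditional law given $A=a$, $X=x$. If $g(W)$ is square-integrable with mean zero given $Z$, then $g(W)=0$ almost surely. If $g(Z)$ is square-integrable with mean zero given $W$, then $g(Z)=0$ almost surely.
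\end{assumption}

\begin{assumption}\emph{(Surjectivity)}\label{asm:onto}
The operator $T:L_2(W,A,X)\to L_2(Z,A,X)$ defined by $Tk=\E[k|Z,A,X]$ is onto, and so is its adjoint $T'b=\E[b|W,A,X]$.
\end{assumption}

\begin{theorem}\label{thm:main}\citep{cui2024}
Let $P\in\cM_{sp}$.
\begin{itemize}
\item[(1)] (Uniqueness) Under Assumption~\ref{asm:complete}, Equations~\eqref{eq:h} and \eqref{eq:q} have at most one solution each.
\item[(2)] (Efficiency) Suppose that, at $P$, Assumption~\ref{asm:onto} holds and Equations~\eqref{eq:h} and \eqref{eq:q} have unique solutions $h$ and $q$. Then the efficient influence function of $\psi$ in $\cM_{sp}$ at $P$ is
\begin{align*}
EIF=\Phi(h,q)-\psi,
\end{align*}
and the efficiency bound is $\E[EIF^2]$.
\item[(3)] (Double robustness) Let $h^*\in L_2(W,A,X)$ and $q^*\in L_2(Z,A,X)$. If $h^*$ solves Equation~\eqref{eq:h} or $q^*$ solves Equation~\eqref{eq:q}, then $\E[\Phi(h^*,q^*)]=\psi$.
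\end{itemize}
\end{theorem}

As in the original statement, part (2) is understood to concern laws at which $EIF$ has finite variance. We do not require $Y$, $h$, or $q$ to be bounded, nor the propensity score or the conditional variance of $Y-h$ to be bounded away from zero.

The substance of the theorem is part (2), which we deduce from part (3). In the pair $(h_t,q)$, the first function is correct under $P_t$ and the second is correct under $P$. The single random variable $\Phi(h_t,q)$ is therefore unbiased for the parameter under both laws, and
\begin{align}\label{eq:key}
\psi_t-\psi=\E_t[\Phi(h_t,q)]-\E[\Phi(h_t,q)].
\end{align}
Dividing by $t$ and letting $t\to0$ shows that $EIF$ is an influence function. Its efficiency follows as in the categorical case, with invertibility of $T$ in place of a nonzero determinant.

\begin{remark}
The efficiency bound does not depend on the details of the definition of regularity. The proof shows that the tilts $dP_t=(1+tg)dP$, for bounded $g\in L_2^0(P)$, lie in $\cM_{sp}$ for small $t$, and that their bridge functions are convergent power series in $t$. Their scores are dense in $L_2^0(P)$. Hence $EIF$ is the only possible influence function for any class of submodels that contains these tilts.
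\end{remark}

The next result is not needed for Theorem~\ref{thm:main}. It shows that Equation~\eqref{eq:key} gives the same derivative under a moment condition alone, with no continuity assumed of $h_t$.

\begin{theorem}\label{thm:moments}
Under the conditions of Theorem~\ref{thm:main}(2), let $P_t$ be a path in $\cM_{sp}$ through $P$, not necessarily dominated by $P$, that is differentiable in quadratic mean with score $S$. Suppose that the second moments of $Y$, $h_t$, and $\Phi(h_t,q)$ under $P$ and under $P_t$ stay bounded as $t\to0$. Then $\partial\psi_t/\partial t|_{t=0}=\E[EIF\cdot S]$.
\end{theorem}

\section{Connection with existing proofs}\label{sec:connection}

The proof of part (2) in Appendix~D of \cite{cui2024} has four stages. It differentiates Equation~\eqref{eq:h} along a submodel. It evaluates the two terms of $\partial\psi_t/\partial t$ using two different factorizations of the score. It states that the tangent space is a sum of two subspaces, one of them defined through the closure of the range of $T$. Finally, it decomposes the candidate influence function and checks that each piece lies in the appropriate subspace. The third stage calls for submodels of $\cM_{sp}$ whose scores span the stated space, and these are not constructed there. In our proof, Equation~\eqref{eq:key} replaces the first two stages. One operator inversion replaces the last two and also supplies the submodels. Our arguments for the elementary parts (1) and (3) are condensed versions of theirs.

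Later work draws on general theory. That the tangent space is all of $L_2^0(P)$ in this setting was observed by \cite{chenxie2025}, following \cite{chensantos2018}. They also obtain an efficient influence function from the bound of \cite{ai2012} and reduce it to $EIF$ when $T$ and $T'$ are bijective. In a related instrumental variable model, \cite{yao2026} point out that the pathwise derivative can be found without differentiating the bridge function, and they take the tangent space from \cite{chensantos2018}. \cite{graham2026} study tangent spaces for ill-posed inverse problems, differentiating the conditional expectation operator along paths. These works address situations beyond Assumption~\ref{asm:onto}. We use none of their results.

The individual devices in our proof are familiar. Bounded tilts are the usual way to find the tangent space of a nonparametric model \citep[Section~25.3]{vaart1998}, and inversion by a Neumann series is classical for integral equations \citep{kress1989}. Equation~\eqref{eq:key} is a close relative of the mixed bias identity \citep{rotnitzky2021,ghassami2022}. The passage from a bias expansion or from orthogonality to pathwise differentiability is discussed by \cite{kennedy2022} and \cite{chenkennedy2026}. Our contribution is to show that, for this theorem, these devices give a complete proof in a few lines.

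\section{Discussion}\label{sec:discussion}

We have derived the proximal efficiency bound from double robustness and the invertibility of $T$. The argument also shows where the hypotheses enter. The pathwise derivative requires only that $h$ and $q$ exist. Surjectivity of $T$ and uniqueness of $h$ are used only to invert $T$. Surjectivity of $T'$ and uniqueness of $q$ are never invoked in the proof of Theorem~\ref{thm:main}, and in fact they follow, because the adjoint of an invertible operator is invertible.

Assumption~\ref{asm:onto} is restrictive, since a compact operator cannot map onto an infinite-dimensional Hilbert space. When $T$ has only dense range, Equation~\eqref{eq:key} remains valid, but a bounded tilt may leave the model. An equally short construction of submodels in that case would be of interest.

\newpage
\appendix
\begin{center}
\LARGE Appendix
\end{center}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

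We use two textbook facts \citep{rudin1991}. A bounded linear bijection between Banach spaces has a bounded inverse. If an operator $K$ on a Banach space has norm less than one, then $I+K$ has inverse $\sum_{j\ge0}(-K)^j$. We prove part (3) before part (2).

\begin{proof}
(1) The difference of two solutions of Equation~\eqref{eq:h} has mean zero given $(Z,A,X)$, and the difference of two solutions of Equation~\eqref{eq:q} has mean zero given $(W,A,X)$. Both vanish by Assumption~\ref{asm:complete}, applied for almost every $(a,x)$.

\medskip
(3) If $h^*$ solves Equation~\eqref{eq:h}, the first term of $\Phi(h^*,q^*)$ has mean zero given $(Z,A,X)$, so $\E[\Phi(h^*,q^*)]=\psi$. This holds for any $q^*$ that makes $\Phi(h^*,q^*)$ integrable.

If $q^*$ solves Equation~\eqref{eq:q}, then for $k\in L_2(W,A,X)$ and $a=0,1$,
\begin{align}\label{eq:ipw}
\E[I(A=a)q^*k]=\E\left[\frac{I(A=a)k}{f(a|W,X)}\right]=\E[k(W,a,X)].
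\end{align}
Here all terms are integrable, by the same computation for $|k|$. Taking $k=h^*$, the terms of $\E[\Phi(h^*,q^*)]$ that involve $h^*$ cancel. We may therefore replace $h^*$ by a solution of Equation~\eqref{eq:h}, and the first case gives the value $\psi$.

\medskip
(2) \emph{$EIF$ is an influence function.} By Equation~\eqref{eq:ipw} for $|k|$ and the Cauchy--Schwarz inequality,
\begin{align}\label{eq:cont}
\E|\Phi(h+k,q)-\Phi(h,q)|\le \E|qk|+\E[q|k|]\le2\|q\|\,\|k\|.
\end{align}
Consider a regular submodel. The variable $\Phi(h_t,q)$ is integrable under $P$, and under $P_t$ because $p_t=1+tS_t$. The first case of (3), applied at $P_t$, gives $\psi_t=\E_t[\Phi(h_t,q)]$. The second case, applied at $P$, gives $\psi=\E[\Phi(h_t,q)]$. Therefore
\begin{align*}
\frac{\psi_t-\psi}{t}=\E[S_t\,\Phi(h_t,q)]\longrightarrow\E[S\,\Phi(h,q)]=\E[S\cdot EIF],
\end{align*}
since the integrand is uniformly integrable and, by \eqref{eq:cont}, converges in probability. Also $\E[EIF]=0$ by (3).

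\emph{The tangent space is $L_2^0(P)$.} Let $g\in L_2^0(P)$ be bounded, and let $dP_t=(1+tg)dP$ for $|t|\sup|g|\le1/2$. This path has score $g$, and $P_t$ has the same null sets and square-integrable functions as $P$. By Bayes' rule, Equation~\eqref{eq:h} under $P_t$ reads $\E[(1+tg)(Y-h_t)|Z,A,X]=0$, that is,
\begin{align*}
(T+tB)h_t=Th+t\,\E[gY|Z,A,X],\qquad\text{where }Bk\equiv\E[gk|Z,A,X].
\end{align*}
The operator $B$ has norm at most $\sup|g|$. The operator $T$ is onto by Assumption~\ref{asm:onto} and one-to-one because $h$ is unique, so $T^{-1}$ is bounded. Hence, for small $t$, the equation has the unique solution
\begin{align*}
h_t=\sum_{j\ge0}(-tT^{-1}B)^j\left\{h+t\,T^{-1}\E[gY|Z,A,X]\right\}.
\end{align*}
Thus $P_t\in\cM_{sp}$, and $\psi_t$ is well defined by uniqueness and the integrability in \eqref{eq:ipw}. The map $t\mapsto h_t$ is continuous in $L_2(P)$ with $h_0=h$. By \eqref{eq:cont}, $t\mapsto g\,\Phi(h_t,q)$ is continuous in $L_1(P)$, and hence uniformly integrable on a compact interval around $0$. As $S_t=g$, the submodel is regular.

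The bounded functions in $L_2^0(P)$ are dense in it, so the tangent space is $L_2^0(P)$. It contains $EIF$, which is therefore the efficient influence function, and the bound is $\E[EIF^2]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:moments}}

\begin{proof}
Fix a sequence $t\to0$. Let $r_t$ and $r$ be the square roots of the densities of $P_t$ and $P$ with respect to a common dominating measure $\nu$, so that $(r_t-r)/t\to Sr/2$ in $L_2(\nu)$. If functions $u_t$ have bounded second moments under $P$ and $P_t$, the Cauchy--Schwarz inequality gives
\begin{align*}
\frac{\E_t[u_t]-\E[u_t]}{t}=\int u_t(r_t+r)\frac{r_t-r}{t}\,d\nu
=\E[u_tS]+\frac12\int u_t(r_t-r)Sr\,d\nu+o(1).
\end{align*}
For any $M>0$, the absolute value of the last integral is at most
\begin{align*}
M\|u_t\|\,\|r_t-r\|_{L_2(\nu)}+\|u_t(r_t-r)\|_{L_2(\nu)}\,\|S\,I(|S|>M)\|.
\end{align*}
Letting $t\to0$ and then $M\to\infty$, we obtain
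\begin{align}\label{eq:dqm}
\E_t[u_t]-\E[u_t]=t\,\E[u_tS]+o(t).
\end{align}

First take $u_t=b(Z,A,X)(Y-h_t)$ with $b$ bounded. Then $\E_t[u_t]=0$ and $\E[u_t]=\E[(T'b)(h-h_t)]$, so the latter tends to zero by \eqref{eq:dqm}. Such functions $T'b$ are dense in $L_2(W,A,X)$, because $T'$ is continuous and onto. Since $\|h_t\|$ is bounded, $h_t\to h$ weakly.

For bounded $g$, the linear functional $k\mapsto\E[g\{\Phi(h+k,q)-\Phi(h,q)\}]$ is continuous by \eqref{eq:cont}. Hence $\E[g\,\Phi(h_t,q)]\to\E[g\,\Phi(h,q)]$. Since $\|\Phi(h_t,q)\|$ is bounded, this convergence extends to every $g\in L_2(P)$, and in particular to $g=S$. Finally, Equation~\eqref{eq:key} follows from double robustness as before, and \eqref{eq:dqm} with $u_t=\Phi(h_t,q)$ gives $\psi_t-\psi=t\,\E[EIF\cdot S]+o(t)$.
\end{proof}

\section{Average treatment effect on the treated}

The argument also yields the influence function in Theorem~G.1 of \cite{cui2024}. Here the bridge functions $h(W,X)$ and $q(Z,X)$ solve
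\begin{align*}
\E[Y-h|Z,A=0,X]=0,\qquad \E[q|W,A=0,X]=\frac{f(1|W,X)}{f(0|W,X)},
\end{align*}
and the model requires that $h$ exist. The parameter is $\mu=\theta/\Pr(A=1)$, where $\theta=\E[A(Y-h)]$. Take $L_2(W,X)$ and $L_2(Z,X)$ under the law given $A=0$. Suppose that, at $P$, the operator $Tk=\E[k|Z,A=0,X]$ is onto, $h$ is unique, and $q$ exists. Redefine
\begin{align*}
\Phi(h^*,q^*)=\{A-(1-A)q^*\}(Y-h^*),
\end{align*}
and suppose that $\Phi(h,q)$ has finite variance.

The equation for $h$ gives $\E[\Phi(h,q^*)]=\theta$. The equation for $q$ gives
\begin{align*}
\E[(1-A)qk]=\E[f(1|W,X)k]=\E[Ak],\qquad k\in L_2(W,X),
\end{align*}
which takes the place of Equation~\eqref{eq:ipw} and implies both $\E[\Phi(h^*,q)]=\theta$ and the bound $2\|q\|\|k\|$ in \eqref{eq:cont}. The proof of part (2) now applies with conditioning on $(Z,A=0,X)$. It shows that the tangent space is $L_2^0(P)$ and that $\theta$ has influence function $\Phi(h,q)-\theta$. Since $\Pr(A=1)$ has influence function $A-\Pr(A=1)$, the quotient rule gives the efficient influence function of $\mu$,
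\begin{align*}
\frac{A(Y-h-\mu)-(1-A)q(Y-h)}{\Pr(A=1)}.
\end{align*}

\begin{thebibliography}{99}

\bibitem[Ai and Chen(2012)]{ai2012}
Ai, C. and Chen, X. (2012), ``The semiparametric efficiency bound for models of sequential moment restrictions containing unknown functions,'' \textit{Journal of Econometrics}, 170, 442--457.

\bibitem[Chen and Santos(2018)]{chensantos2018}
Chen, X. and Santos, A. (2018), ``Overidentification in regular models,'' \textit{Econometrica}, 86, 1771--1817.

\bibitem[Chen and Xie(2025)]{chenxie2025}
Chen, X. and Xie, H. (2025), ``On local overidentification and efficiency gains in modern causal inference and data combination,'' \textit{arXiv preprint arXiv:2510.16683}.

\bibitem[Chen et~al.(2026)]{chenkennedy2026}
Chen, Y., Kennedy, E.~H., and Balakrishnan, S. (2026), ``On the equivalence between Neyman orthogonality and pathwise differentiability,'' \textit{arXiv preprint arXiv:2603.15817}.

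\bibitem[Cui et~al.(2024)]{cui2024}
Cui, Y., Pu, H., Shi, X., Miao, W., and Tchetgen~Tchetgen, E. (2024), ``Semiparametric proximal causal inference,'' \textit{Journal of the American Statistical Association}, 119, 1348--1359. Numbering follows arXiv:2011.08411.

\bibitem[Ghassami et~al.(2022)]{ghassami2022}
Ghassami, A., Ying, A., Shpitser, I., and Tchetgen~Tchetgen, E. (2022), ``Minimax kernel machine learning for a class of doubly robust functionals with application to proximal causal inference,'' in \textit{International Conference on Artificial Intelligence and Statistics}, PMLR, pp. 7210--7239.

\bibitem[Graham and Rotnitzky(2026)]{graham2026}
Graham, E. and Rotnitzky, A. (2026), ``On local inference for functionals of ill-posed inverse problems,'' \textit{arXiv preprint arXiv:2610.19350}.

\bibitem[Ham et~al.(2026)]{ham2026}
Ham, D., Wu, S., and Cui, Y. (2026), ``Debiased inference for proximal dose-response function,'' \textit{arXiv preprint arXiv:2608.00404}.

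\bibitem[Hung and Chen(2026)]{hung2026}
Hung, T.-C. and Chen, Y.-C. (2026), ``The proximal surrogate index: Long-term treatment effects under unobserved confounding,'' \textit{arXiv preprint arXiv:2601.17712}.

\bibitem[Kennedy(2022)]{kennedy2022}
Kennedy, E.~H. (2022), ``Semiparametric doubly robust targeted double machine learning: a review,'' \textit{arXiv preprint arXiv:2203.06469}.

\bibitem[Kress(1989)]{kress1989}
Kress, R. (1989), \textit{Linear Integral Equations}, Springer.

\bibitem[Miao et~al.(2018)]{miao2018}
Miao, W., Geng, Z., and Tchetgen~Tchetgen, E.~J. (2018), ``Identifying causal effects with proxy variables of an unmeasured confounder,'' \textit{Biometrika}, 105, 987--993.

\bibitem[Rotnitzky et~al.(2021)]{rotnitzky2021}
Rotnitzky, A., Smucler, E., and Robins, J.~M. (2021), ``Characterization of parameters with a mixed bias property,'' \textit{Biometrika}, 108, 231--238.

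\bibitem[Rudin(1991)]{rudin1991}
Rudin, W. (1991), \textit{Functional Analysis}, 2nd ed., McGraw-Hill.

\bibitem[Tchetgen~Tchetgen et~al.(2020)]{tchetgen2020}
Tchetgen~Tchetgen, E., Ying, A., Cui, Y., Shi, X., and Miao, W. (2020), ``An introduction to proximal causal learning,'' \textit{arXiv preprint arXiv:2009.10982}.

\bibitem[Van~der Vaart(1998)]{vaart1998}
Van~der Vaart, A.~W. (1998), \textit{Asymptotic Statistics}, Cambridge University Press.

\bibitem[Yao and Yin(2026)]{yao2026}
Yao, Z. and Yin, G. (2026), ``Bridging local and population causal effects: A proximal instrumental variable approach,'' \textit{arXiv preprint arXiv:2609.22383}.

\end{thebibliography}

\end{document}
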